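# ORACLE COMPLEXITY OF QUASI-VARIATIONAL INEQUALITIES WITH A SMOOTH MOVING SET, WITH AND WITHOUT A POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quasi-variational inequalities in $\mathbb R^n$ in which a convex body with $C^2$ boundary is translated by an $l$-Lipschitz map, and the operator satisfies the condition used by Jaćimović and Mijajlović. Let $n\ge2$ be fixed, and let $l<1$ exceed the uniqueness threshold. Apart from an explicit sequence of values of $l$, we determine the order of the worst-case number of evaluations that a deterministic method needs to reach residual $\varepsilon$. It is $\ln^2(1/\varepsilon)$ or an explicit integer power of $1/\varepsilon$. We solve the same problem for gradient operators with Lipschitz Hessian. The two classes have the same uniqueness threshold, but their complexities can differ exponentially, already in $\mathbb R^3$.

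*Key words:* quasi-variational inequalities, moving set, oracle complexity, lower bounds

## 1. INTRODUCTION

We deal with the following problem: find $x_*\in C(x_*)$ such that

$$\langle F(x_*),y-x_*\rangle\ge0\quad\forall y\in C(x_*),\qquad C(x)=c(x)+C_0. \tag{1.1}$$

The set $C_0\subset\mathbb R^n$ is closed and convex, and $c:\mathbb R^n\to\mathbb R^n$ is $l$-Lipschitz with $0<l<1$. For some $0<\mu<L$ and all $u,v$, the operator $F$ satisfies

$$\|F(u)-F(v)\|^2+\mu L\|u-v\|^2\le(L+\mu)\langle F(u)-F(v),u-v\rangle. \tag{1.2}$$

Gradients of $\mu$-strongly convex, $L$-smooth functions satisfy (1.2), but so do many operators without a potential.

Linearly convergent methods for (1.1) are known when $l$ is small (see [1, 9, 11]). Nesterov and Scrimali [11] require $l<\mu/L$. Under (1.2), Jaćimović and Mijajlović [8] study a continuous gradient method for $l<2\mu/(3L)$ and an iterative one for $l<l_2/3$, where

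$$l_2=\frac{2\sqrt{\mu L}}{L+\mu}.$$

The closest result to ours is due to Wachsmuth [13]. For gradient operators and $l<l_2$, he reduces (1.1) to a strongly monotone variational inequality, by an argument that uses only (1.2). He also shows that unique solvability can fail at $l=l_2$. Failure of uniqueness does not, however, exclude fast methods, and for compact $C_0$ a solution exists whenever $l<1$. Complexity results for general quasi-variational inequalities, such as [10], address a different question, namely their classification in complexity classes.

We ask what any method can achieve for $l>l_2$, and whether anything is lost when a potential is replaced by (1.2). The answer involves two increasing sequences $(l_N)_{N\ge2}$ and $(l_N^*)_{N\ge2}$, which start at $l_2$ and tend to $1$. For $n,N\ge2$ put

$$d=n-\lceil n/N\rceil,\qquad \Phi_d(\varepsilon)=\begin{cases}\ln^2(1/\varepsilon),&d=1,\\ \varepsilon^{1-d},&d\ge2.\end{cases} \tag{1.3}$$

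For deterministic methods in fixed dimension we prove the following.

* If $l_N<l<l_{N+1}$, then $O(\Phi_d(\varepsilon))$ evaluations suffice to reach residual $\varepsilon$ for every convex body $C_0$ with $C^2$ boundary. For some ellipsoid, $\Omega(\Phi_d(\varepsilon))$ evaluations are necessary, even with a known affine $F$.
* For gradient operators with Lipschitz Hessian, the same holds when $l_N^*<l<l_{N+1}^*$.
* We have $l_N<l_N^*$ for all $N\ge3$.

For example, let $n=3$ and $L=100\mu$, where [8] covers $l<0.066$. With rounded thresholds, the worst-case orders are:

| Range of $l$ | Condition (1.2) | Gradients with Lipschitz Hessian |
|---|---|---|
| $(0.198,\ 0.597)$ | $\ln^2(1/\varepsilon)$ | $\ln^2(1/\varepsilon)$ |
| $(0.597,\ 0.743)$ | $1/\varepsilon$ | $\ln^2(1/\varepsilon)$ |
| $(0.743,\ 1)$ | $1/\varepsilon$ | $1/\varepsilon$ |

Section 2 fixes the model and collects known facts. Section 3 describes the method that attains the upper bounds. Section 4 contains the main theorems and their proofs.

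## 2. PRELIMINARIES

From now on $n\ge2$, and $C_0$ is a *smooth body*, that is, a compact convex set with nonempty interior and $C^2$ boundary. We write $\mathcal P_X$ for the projection onto $X$ and $\mathbb B(x,s)$ for an open ball. Put

$$\Pi=\mathcal P_{C_0},\qquad \alpha=\frac2{L+\mu},\qquad q=\frac{L-\mu}{L+\mu},\qquad g=I-\alpha F.$$

Expanding the square shows that (1.2) holds exactly when $g$ is $q$-Lipschitz. Note that $q^2+l_2^2=1$. The solutions of (1.1) are the zeros of the $4$-Lipschitz *residual*

$$r(x)=x-\mathcal P_{C(x)}[x-\alpha F(x)]=x-c(x)-\Pi(g(x)-c(x)).$$

**Definition.** Fix $L_1\ge0$.

(a) The class $\mathcal A$ consists of the pairs $(F,c)$ such that (1.2) holds, $c$ is $l$-Lipschitz, $\|g(0)\|\le1$ and $\|c(0)\|\le1$.

(b) Its subclass $\mathcal A^*$ consists of the pairs with $F=\nabla f$, where $\mu I\preceq\nabla^2f\preceq LI$ and $\nabla^2f$ is $L_1$-Lipschitz.

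(c) A *call* at $x$ returns $F(x)$ and $c(x)$. Let $\mathcal N(\varepsilon)$ be the least worst-case number of calls with which a deterministic method outputs, for every pair in $\mathcal A$, a point satisfying $\|r(x)\|\le\varepsilon$. Define $\mathcal N^*(\varepsilon)$ in the same way for $\mathcal A^*$.

The method knows $n,\mu,L,l,L_1$ and $C_0$, and only calls are counted. Constants in $O,\Omega,\Theta$ may depend on these data, and $\varepsilon\to0$.

Since $\|x-r(x)\|\le1+l\|x\|+\max_{y\in C_0}\|y\|$, there is $R_0$ such that, throughout $\mathcal A$,

$$\langle r(x),x\rangle>0\quad\text{for }\|x\|=R_0. \tag{2.1}$$

Thus $r$ has Brouwer degree $1$ on $\mathbb B(0,R_0)$.

To define the first sequence of thresholds, let

$$\nu(l)=\frac{\int_0^\infty w_l(x)\,dx}{\int_0^1w_l(x)\,dx},\qquad w_l(x)=\frac1{\sqrt{(q^2+(1-q^2)x^2)(l^2+(1-l^2)x^2)}}.$$

As $l$ grows, $w_l(x)$ decreases for $x<1$ and increases for $x>1$. The continuous function $\nu$ is therefore strictly increasing, and it tends to infinity as $l\to1$. The substitution $x\mapsto1/x$ gives $\nu(l_2)=2$.

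For the second sequence, let $m(l)=K(\sqrt{1-l^2})/K(l)$, where $K(l)$ is the complete elliptic integral of the first kind with modulus $l$. This function decreases from $\infty$ to $0$. For $N\ge2$ we define

$$\nu(l_N)=N,\qquad m(l_N^*)=\frac{m(l_2)}{N-1}. \tag{2.2}$$

We need three known results. The first is that $\Pi$ is $C^1$ outside $C_0$ (see [7]). There $\Pi'(z)$ vanishes on the normal at $\Pi(z)$, and on the tangent hyperplane it equals $(I+\operatorname{dist}(z,C_0)S)^{-1}$, where $S\succeq0$ is the shape operator. In particular, $\Pi'(z)$ is symmetric and $0\preceq\Pi'(z)\preceq I$.

**Theorem 1.** [3] *For every $d\ge2$ there is $\Lambda$ with the following property. A deterministic method that finds a point with $\|f(x)-x\|\le\varepsilon$ for every $\Lambda$-Lipschitz $f:[0,1]^d\to[0,1]^d$ needs $\Omega(\varepsilon^{1-d})$ evaluations of $f$ in the worst case.*

**Theorem 2.** (Zolotarev, see [12]) *Let $0<\lambda<1$ and $k\ge1$, and define $Z\in(0,1)$ by $m(2Z/(1+Z^2))=k\,m(\lambda)$. There is a product*

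$$B(z)=\prod_{i=1}^k\frac{z-a_i}{1-a_iz},\qquad 0<a_i<\lambda,$$

*such that $|B|\le Z$ on $[0,\lambda]$. It takes the values $\pm Z$ with alternating signs at $k+1$ points of this segment, including both ends.*

Theorem 2 is usually stated on a symmetric segment. The form above follows by an automorphism of the unit disc and Landen's identity

$$m\big(2\sqrt s/(1+s)\big)=m(s)/2. \tag{2.3}$$

## 3. PROJECTION GRADIENT METHOD AND A SUBDIVISION METHOD

The range $l<l_2$ needs no new method. We have

$$I-r=\tfrac12(g+c)+\tfrac12(2\Pi-I)\circ(g-c),$$

and $2\Pi-I$ is nonexpansive. By the parallelogram law, $I-r$ is $\sqrt{q^2+l^2}$-Lipschitz. Hence the projection gradient method $x_{k+1}=x_k-r(x_k)$ converges linearly.

For larger $l$ we subdivide the domain and keep a part of nonzero degree, an idea familiar from [3, 6]. We choose the cuts according to the following property of a class, where $d\ge1$.

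**Property $(H_d)$.** There are $M\ge1$ and $s_0>0$ such that, for every pair in the class and every $x_0\in\mathbb B(0,R_0)$, at most $n+1$ calls determine a $d$-dimensional subspace $V$ with

$$\|x-x'\|\le M\big(\|\mathcal P_V(x-x')\|+\|r(x)-r(x')\|\big)\quad\forall x,x'\in\mathbb B(x_0,s_0). \tag{3.1}$$

**Algorithm 3.1**

**Data:** $\varepsilon>0$, $\beta=1/(2M\sqrt n)$ and $\kappa=\beta/(2\sqrt n)$.

**Step 0:** Set $U=\mathbb B(0,R_0)$ and $s=s_0$.

**Step 1:** Choose a maximal set of points $x_i\in U$ with mutual distances at least $\kappa s$. For each $x_i$ find $V$. Take orthonormal coordinates $\xi$ centred at $x_i$ whose first $d$ axes span $V$, and put

$$O_i=\{\,|\xi_1|/\beta+|\xi_2|+\dots+|\xi_n|<s/2\,\}.$$

**Step 2:** For each facet of each $O_i$, process the cubes of a grid of side $s$ that meet the facet. To process a cube $X$, make a call at a point $x_X\in X$ lying on the facet.

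* If $\|r(x_X)\|\le\varepsilon$, output $x_X$ and stop.
* Otherwise, if $\|r(x_X)\|>4\operatorname{diam}X$, accept $X$.
* Otherwise, split $X$ into $2^n$ equal cubes and process those that meet the facet.

**Step 3:** Partition $U\setminus\bigcup_i\partial O_i$ according to the first $O_i$ that contains a point. Replace $U$ by a part on which $r$ has nonzero degree.

**Step 4:** If $4s\le\varepsilon$, output any point of $U$ and stop. Otherwise set $s\leftarrow s/2$ and go to Step 1.

**Lemma 1.** *On a subclass of $\mathcal A$ with property $(H_d)$, Algorithm 3.1 reaches residual $\varepsilon$ with $O(\Phi_d(\varepsilon))$ calls.*

*Proof.* Each $O_i$ contains $\mathbb B(x_i,\kappa s)$ and lies in $\mathbb B(x_i,s/2)$. So these sets cover $U$, and after Step 3 the diameter of $U$ is at most $s$. Consequently the number of points $x_i$ is bounded uniformly over all passes.

On an accepted cube, $\langle r(x),r(x_X)\rangle>0$. The parts in Step 3 are open, and their boundaries are covered by the sphere in (2.1) and the cubes accepted so far. By additivity of the degree, some part has nonzero degree.

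The same inequalities show that any two residuals consistent with the answers are linearly homotopic, without zeros, on these boundaries. Hence the answers determine the degrees, and Step 3 needs no calls. Since $U$ always contains a zero of $r$, the output of Step 4 is correct.

For two points on one facet, $|\xi_1-\xi_1'|\le\beta\sqrt n\|x-x'\|=\|x-x'\|/(2M)$. Writing $\hat\xi=(\xi_2,\dots,\xi_d)$, we obtain from (3.1)

$$\|x-x'\|\le2M\big(\|\hat\xi-\hat\xi'\|+\|r(x)-r(x')\|\big). \tag{3.2}$$

A cube of side $\delta$ is split only if $\varepsilon<\|r(x_X)\|\le4\sqrt n\,\delta$. Divide the range of $\hat\xi$ into $O((s/\delta)^{d-1})$ cells of diameter at most $\delta$. By (3.2), the points $x_X$ of split cubes of side $\delta$ that correspond to one cell lie within $O(\delta)$ of each other. Each cell therefore accounts for $O(1)$ such cubes.

Now sum over $\delta=2^{-i}s>\varepsilon/(4\sqrt n)$. One pass costs $O(1+(s/\varepsilon)^{d-1})$ calls if $d\ge2$, and $O(\ln(1/\varepsilon))$ calls if $d=1$. There are $O(\ln(1/\varepsilon))$ passes, and $s$ is halved in each. ∎

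## 4. MAIN RESULTS

In this section $P$ denotes a symmetric matrix with $0\preceq P\preceq I$, and $G$ a matrix with $\|G\|\le q$. They play the roles of $\Pi'$ and $g'$. The response of a solution to a small translation of the set is described by

$$\Sigma=\Sigma(P,G)=(I-PG)^{-1}(I-P).$$

If $I-P$ is invertible, then

$$\Sigma^{-1}=I+RA,\qquad R=P(I-P)^{-1}\succeq0,\quad A=I-G. \tag{4.1}$$

The thresholds (2.2) arise from two matrix lemmas.

**Lemma 2.** *(a) If $l<l_{N+1}$, there is $\theta<1$ such that for every $n\times n$ matrix $P$ some subspace $E$ of dimension $\lceil n/N\rceil$ satisfies*

$$q\|Pw\|+l\|(I-P)w\|\le\theta\|w\|\quad\forall w\in E.$$

*(b) For $k\ge2$ there are $k\times k$ matrices $P,G$, with $P$ singular, such that $\Sigma$ has $k-1$ singular values that are at least $1/l_k$.*

*Proof.* We begin with a computation in the manner of Euler's addition theorem for elliptic integrals. Consider the monic quadratic in $t$

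$$\varphi(p,t)=q^2p^2(1-t)+l^2(1-p)^2t-t(1-t).$$

For $0<p<1$ it is positive at $t=0,1$ and negative at $t=p$. Its roots therefore satisfy $0<a(p)<p<b(p)<1$. At $p=0$ the roots are $0$ and $1-l^2$, and at $p=1$ they are $q^2$ and $1$.

The discriminant of $\varphi$ with respect to $p$ is $4\omega(t)$, where

$$\omega(t)=t(1-t)\big[q^2(1-l^2)(1-t)+l^2(1-q^2)t\big].$$

Implicit differentiation gives $|a'|=2\sqrt{\omega(a)}/(b-a)$ and $|b'|=2\sqrt{\omega(b)}/(b-a)$. Neither derivative vanishes, and the endpoint values show that both are positive.

Let $\psi(t)$ be the multiple of $\int_0^t\omega^{-1/2}$ with $\psi(1-l^2)=1$. Then $\psi(b)-\psi(a)$ has zero derivative, so

$$\psi(b(p))-\psi(a(p))=1,\qquad 0\le p\le1. \tag{4.2}$$

The substitution $t/(1-t)=(1-l^2)x^2/l^2$ turns $\omega^{-1/2}dt$ into $2w_l(x)\,dx$. Hence $\psi(1)=\nu(l)$.

(a) Here $\nu(l)<N+1$. By (4.2), every interval $(a(p),b(p))$ contains one of the points $\tau_j=\psi^{-1}(j\nu(l)/(N+1))$, $1\le j\le N$. By compactness,

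$$\theta^2:=\max_{0\le p\le1}\ \min_j\Big(\frac{q^2p^2}{\tau_j}+\frac{l^2(1-p)^2}{1-\tau_j}\Big)<1.$$

At least $\lceil n/N\rceil$ eigenvalues of $P$ share a minimizing index $j$. Let $E$ be spanned by that many corresponding orthonormal eigenvectors. For $w\in E$, the Cauchy–Schwarz inequality gives

$$\big(q\|Pw\|+l\|(I-P)w\|\big)^2\le\frac{q^2\|Pw\|^2}{\tau_j}+\frac{l^2\|(I-P)w\|^2}{1-\tau_j}\le\theta^2\|w\|^2.$$

(b) Take $l=l_k$, and put $t_j=\psi^{-1}(j)$ for $0\le j\le k$ and $h_j=t_j-t_{j-1}$. By (4.2), there are $0=p_1<\dots<p_k=1$ such that $\varphi(p_j,\cdot)$ has roots $t_{j-1},t_j$. Evaluation at $t=0$ and $t=1$ gives

$$q^2p_j^2=t_{j-1}t_j,\qquad l^2(1-p_j)^2=(1-t_{j-1})(1-t_j). \tag{4.3}$$

Let $P=\operatorname{diag}(p_j)$. The vectors $w_j=e_j/\sqrt{h_j}-e_{j+1}/\sqrt{h_{j+1}}$, $1\le j<k$, span a hyperplane $W$. Define $G$ and $Q$ to be zero on $W^\perp$, and put

$$Gw_j=\frac{q^2}{t_j}Pw_j,\qquad Qw_j=\frac{l^2}{1-t_j}(I-P)w_j.$$

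From (4.3),

$$q^2\|Pw_j\|^2=t_j\Big(\frac{t_j-h_j}{h_j}+\frac{t_j+h_{j+1}}{h_{j+1}}\Big)=t_j^2\|w_j\|^2,$$

$$q^2\langle Pw_j,Pw_{j+1}\rangle=t_jt_{j+1}\langle w_j,w_{j+1}\rangle.$$

Vectors whose indices differ by more than one have disjoint supports. Thus $\|Gw\|=q\|w\|$ on $W$. The same calculation with $1-t_j$ gives $\|Qw\|=l\|w\|$ on $W$.

Finally, $\varphi(p_j,t_j)=\varphi(p_{j+1},t_j)=0$ means that $PGw_j+(I-P)Qw_j=w_j$. Hence $\Sigma Qw=w$ on $W$, and $\Sigma$ multiplies lengths by $1/l$ on the hyperplane $QW$. ∎

We now turn to symmetric $G$. Part (a) of the next lemma combines Zolotarev's function with a rank count, in the spirit of [2]. Part (b) uses the standard conjugation of a model space (see [5]).

**Lemma 3.** *(a) If $l<l_{N+1}^*$, there is $\theta<1$ such that for all $n\times n$ matrices $P,G$ with $G$ symmetric, at least $\lceil n/N\rceil$ singular values of $\Sigma$ are at most $\theta/l$.*

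*(b) For $k\ge2$ there are $k\times k$ matrices $P,G$, with $P$ singular and $G$ symmetric, such that $\Sigma$ has $k-1$ singular values that are at least $1/l_k^*$.*

*Proof.* Let $T$ have its spectrum in $[0,1)$, let $0<a<1$, and put $T_a=(T-aI)(I-aT)^{-1}$. Then

$$I-T_a^\top T_a=(1-a^2)(I-aT)^{-\top}(I-T^\top T)(I-aT)^{-1}.$$

For a product $B$ of $j$ such factors, telescoping gives matrices $X_i$ with

$$I-B(T)^\top B(T)=\sum_{i=1}^jX_i^\top(I-T^\top T)X_i. \tag{4.4}$$

(a) Fix $\lambda\in(l,l_{N+1}^*)$ and put $\theta=l/\lambda$. By continuity we may assume that $I-P$ is invertible. In (4.1), $A$ is positive definite with condition number at most $L/\mu$, and

$$A^{1/2}\Sigma A^{-1/2}=(I+A^{1/2}RA^{1/2})^{-1}$$

is symmetric with spectrum in $[0,1]$.

Take $B$ of degree $N$ from Theorem 2. Since $Nm(\lambda)>m(l_2)$, we have $Z<\sqrt{\mu/L}$. For $T=\lambda\Sigma$ it follows that $\|B(T)\|\le\sqrt{L/\mu}\,Z<1$. So the left side of (4.4) is positive definite. The number of positive eigenvalues is subadditive on symmetric matrices, hence $I-T^\top T$ has at least $n/N$ of them. This proves (a).

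(b) Take $\lambda=l_k^*$ and $B$ of degree $k-1$, so that $Z=\sqrt{\mu/L}$. Let $0=\lambda_1<\dots<\lambda_k=\lambda$ be the points with $B(\lambda_j)=(-1)^{k-j}Z$.

Consider the $k$-dimensional Euclidean space of functions

$$f(z)=\frac{p(z)}{\prod_i(1-\lambda_iz)},\qquad p\text{ a real polynomial of degree less than }k,$$

with the normalized $L^2$ norm on the unit circle. The functions $f_j=1/(1-\lambda_jz)$ form a basis, and $\langle f,f_j\rangle=f(\lambda_j)$.

The operator $Tf=(f-f(0))/z$ satisfies $Tf_j=\lambda_jf_j$ and $\|Tf\|^2=\|f\|^2-f(0)^2$. It is thus a contraction with $k-1$ singular values equal to $1$. The operator $Y=B(T)/Z$ is an involution, and $\|Y\|\le1/Z$ by (4.4).

Let $\Gamma$ be the isometric involution that replaces $p(z)$ by $z^{k-1}p(1/z)$. The numerator of $\Gamma f_j$ is $\prod_{i\ne j}(z-\lambda_i)$. So $\langle\Gamma f_j,f_i\rangle$ is zero for $i\ne j$ and has sign $(-1)^{k-j}$ for $i=j$. Consequently the matrix $(\langle\Gamma Yf_j,f_i\rangle)$ is diagonal with positive diagonal entries, and $\Gamma Y$ is symmetric and positive definite.

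Both $\Gamma Y$ and its inverse $Y\Gamma$ have norm at most $1/Z$. Hence $A=l_2\Gamma Y$ has its spectrum in $[l_2Z,l_2/Z]=[1-q,1+q]$. Put $G=I-A$.

For $0<\delta<1$, let $\Sigma_\delta=(1-\delta)T/\lambda+\delta I$. Its eigenvectors $f_j$ are $A$-orthogonal, and its eigenvalues lie in $(0,1]$ and include $1$. Therefore $R=(\Sigma_\delta^{-1}-I)A^{-1}$ is symmetric, positive semidefinite and singular. By (4.1), $\Sigma_\delta=\Sigma(P_\delta,G)$ for $P_\delta=R(I+R)^{-1}$. Any limit point $P$ of $P_\delta$ as $\delta\to0$ is singular and satisfies $\Sigma(P,G)=T/\lambda$. ∎

**Theorem 3.** *Let $n,N\ge2$, let $d$ be given by (1.3), and let $C_0$ be any smooth body. If $l<l_{N+1}$, then $\mathcal N(\varepsilon)=O(\Phi_d(\varepsilon))$. If $l<l_{N+1}^*$, then $\mathcal N^*(\varepsilon)=O(\Phi_d(\varepsilon))$.*

*Proof.* By Lemma 1, it suffices to verify $(H_d)$. Take $\theta$ from Lemma 2 or Lemma 3, increased if necessary so that $\theta\ge q$. Put $\eta=(1-\theta)(1-q)/6$.

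By the formula for $\Pi'$, each $z_0\in\mathbb R^n$ is the centre of an open ball of one of two types.

(i) If $z_0\notin\partial C_0$, then $\Pi-P$ is $\eta$-Lipschitz on the ball, where $P=\Pi'(z_0)$.

(ii) If $z_0\in\partial C_0$, then $\mathcal P_E(\Pi-I)$ is $\eta$-Lipschitz on the ball, where $E$ is an $(n-d)$-dimensional space of tangent vectors at $z_0$. Indeed, such an $E$ exists because $d\ge1$, and $\mathcal P_E(\Pi'(z)-I)\to0$ as $z\to z_0$ outside the null set $\partial C_0$.

The map $g-c$ is $2$-Lipschitz and is bounded on $\mathbb B(0,R_0)$ uniformly over the class. By the Lebesgue number lemma, there are finitely many such balls and $s_0>0$ with the following property: the value $(g-c)(x_0)$ identifies one of these balls that contains $(g-c)(\mathbb B(x_0,s_0))$.

Write $\Delta$ for increments between two points of $\mathbb B(x_0,s_0)$. We shall find $E$ of dimension $n-d$ with

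$$\|\mathcal P_E\Delta x\|\le\theta\|\Delta x\|+\frac{\|\Delta r\|+3\eta\|\Delta x\|}{1-q}. \tag{4.5}$$

In case (ii), $\mathcal P_E\Delta x$ differs from $\mathcal P_E(\Delta r+\Delta g)$ by at most $2\eta\|\Delta x\|$, and (4.5) follows. In case (i),

$$\|\Delta x-\Delta r-P\Delta g-(I-P)\Delta c\|\le2\eta\|\Delta x\|. \tag{4.6}$$

For the class $\mathcal A$, take $E$ from Lemma 2(a). Inner products with unit vectors of $E$ turn (4.6) into (4.5).

For the class $\mathcal A^*$, finite differences of step $s_0$ determine $g'(x_0)$ up to $O(s_0)$. Let $G$ be a symmetric matrix of norm at most $q$ nearest to this estimate. After decreasing $s_0$, we have $\|g'-G\|\le\eta$ on $\mathbb B(x_0,s_0)$. Then (4.6) gives

$$\|\Delta x-\Sigma\Delta c\|\le\frac{\|\Delta r\|+3\eta\|\Delta x\|}{1-q}.$$

Let $E$ be spanned by the left singular vectors of $\Sigma$ for its $n-d$ smallest singular values. By Lemma 3(a), $\|\mathcal P_E\Sigma\|\le\theta/l$, and (4.5) follows again.

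In all cases, (4.5) implies (3.1) with $V=E^\perp$ and $M=2/((1-\theta)(1-q))$. ∎

**Theorem 4.** *Let $n,N\ge2$, and let $d$ be given by (1.3). If $l>l_N$, there is an ellipsoid $C_0$ for which $\mathcal N(\varepsilon)=\Omega(\Phi_d(\varepsilon))$. If $l>l_N^*$, there is an ellipsoid for which $\mathcal N^*(\varepsilon)=\Omega(\Phi_d(\varepsilon))$. Each bound holds with one fixed affine operator $F$, known to the method.*

*Proof.* **Construction.** Write $n$ as a sum of $\lceil n/N\rceil$ integers between $1$ and $N$. Form block diagonal matrices $P,G$ from the blocks of Lemma 2(b) for the first claim, or of Lemma 3(b) for the second. For blocks of size one take $P=G=0$. Then $\Sigma$ has at least $d$ singular values greater than $1/l$.

This persists under a small change of $P$. We may therefore assume that $I-P$ is invertible and that $\ker P$ is spanned by one unit vector $v_0$. By (4.1), there is a $d$-dimensional subspace $W$ on which $I+RA$ has norm less than $l$.

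Put $\alpha F(x)=Ax-v_0$, so that $g(x)=Gx+v_0$. Then (1.2) holds, and for symmetric $G$ the operator $F$ is the gradient of a quadratic function. Let $C_0$ be the ellipsoid with support function

$$\sigma(v)=\sqrt{\langle Rv,v\rangle+\langle v_0,v\rangle^2}-\langle v_0,v\rangle.$$

We have $\nabla\sigma(v_0)=0$ and $\nabla^2\sigma(v_0)=R$. Thus the map

$$\Xi(u)=u-\nabla\sigma(v_0-Au)$$

is smooth near $0$, with $\Xi(0)=0$ and $\Xi'(0)=I+RA$.

The Lipschitz constant of $\Xi-\Xi'(0)$ is arbitrarily small near $0$. Hence there are $\rho,\eta>0$ with the following property. Let $D\subset W$ be a nonempty closed convex set of vectors of norm at most $\rho$. Let $\zeta:\mathbb R^n\to\mathbb R^n$ be $\eta$-Lipschitz with $\|\zeta\|\le\rho$. Then

$$c(x)=\Xi(u(x)),\qquad u(x)=\mathcal P_Dx+\zeta(x),$$

is $l$-Lipschitz and $\|c(0)\|\le1$. So $(F,c)$ belongs to the required class, and a call at $x$ is determined by $\zeta(x)$.

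The vector $g(u)-u=v_0-Au$ is an outer normal to $C_0$ at $u-\Xi(u)$. Therefore $\Pi(g(u)-\Xi(u))=u-\Xi(u)$, and with $u=u(x)$,

$$r(x)=x-u-\big[\Pi(g(x)-\Xi(u))-\Pi(g(u)-\Xi(u))\big].$$

It follows that

$$\|r(x)\|\ge(1-q)\|x-u(x)\|. \tag{4.7}$$

**The case $d\ge2$.** Let $D$ be a small $d$-dimensional cube, and let $f:D\to D$ be $\Lambda$-Lipschitz. Take $\zeta=\tau(f-I)\circ\mathcal P_D$ with $\tau=\min\{1/2,\eta/(1+\Lambda)\}$. Then $u(x)\in D$, so

$$\|x-u(x)\|\ge\|\mathcal P_Dx-u(x)\|=\tau\|f(\mathcal P_Dx)-\mathcal P_Dx\|.$$

By (4.7), a point with residual $\varepsilon$ yields an $O(\varepsilon)$-approximate fixed point of $f$. Each call needs one evaluation of $f$, so Theorem 1 gives the bound.

**The case $d=1$.** We force two nested searches, adapting the idea of the herringbone construction for Tarski fixed points in [4].

Choose orthonormal coordinates $x=(s,t,\dots)$ with $W$ as the $s$-axis, and let $D=[0,\rho]$ on this axis. Divide $D$ into $S=\lceil\varepsilon^{-1/2}\rceil$ cells of length $h$, whose ends we call nodes. Put $\tau=\min\{1/16,\eta/36\}$ and $\delta_j=\tau^jh$. Let $J$ be the largest integer with $(1-q)\delta_{J+1}>\varepsilon$. Then $J=\Theta(\ln(1/\varepsilon))$.

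An instance is specified by continuous functions $b_1,\dots,b_{J+1}$ of $s$, affine on each cell and constant on each side of $D$. The functions $b_1,\dots,b_J$ take values $0$ or $1$ at the nodes. One cell is *marked*, and $b_{J+1}$ equals $1$ to its left and $-1$ to its right.

Let $\chi:\mathbb R\to[0,1]$ be $8$-Lipschitz, equal to $1$ on $[-1/8,1/8]$, and equal to $0$ outside $(-1/4,1/4)$. For $0\le j\le J$ put

$$\gamma_j=\sum_{i=1}^j\delta_ib_i,\qquad \chi_j=\chi\Big(\frac{t-\gamma_j(s)}{\delta_j}\Big).$$

Define $\zeta=(\zeta_1,\zeta_2,0,\dots,0)$ by

$$\zeta_1=\delta_{J+1}b_{J+1}\chi_J,\qquad \zeta_2=\sum_{j=1}^J\delta_jb_j\chi_{j-1}.$$

If $\chi_j\ne0$ with $j\ge1$, then $|t-\gamma_{j-1}|<5\delta_j/4<\delta_{j-1}/8$, so $\chi_{j-1}=1$. Thus at each point at most one $\chi_j$ lies strictly between $0$ and $1$. Since $\chi_j$ is $16/\delta_j$-Lipschitz, the gradients of $\zeta_1$ and $\zeta_2$ have norm at most $2\tau+16\tau$ almost everywhere. Hence $\zeta$ is $\eta$-Lipschitz. Also $\|\zeta\|\le h\le\rho$.

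We next locate the points of small residual. Suppose that $\chi_J<1$, and let $j$ be the first index with $\chi_j<1$. Then $|t-\gamma_j|>\delta_j/8$ and $|\zeta_2-\gamma_j|\le\delta_{j+1}$, so $|t-\zeta_2|\ge\delta_{J+1}$. Suppose instead that $\chi_J=1$ and $s$ is outside the open marked cell. Then the first coordinate of $x-u(x)$ has absolute value at least $\delta_{J+1}$. By (4.7), a correct output must therefore have $s$ in the open marked cell.

An adversary now answers the calls. It keeps a block $\mathcal I$ of consecutive candidates for the marked cell, initially all cells. Each node has a counter, initially $0$. At a node with counter $k$, the values of $b_1,\dots,b_{\min(k,J)}$ are fixed and the remaining values up to $b_J$ are free.

Assign a call at $x$ to a cell containing $\mathcal P_Dx$, and let $k$ be the larger of the counters at its ends. At both ends, set the free values of index at most $\min(k,J)$ to zero. Then proceed as follows.

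* If $k<J$, give $b_{k+1}$ the same value at both ends, chosen so that $|t-\gamma_{k+1}(s)|\ge\delta_{k+1}/2$. Then $\chi_j(x)=0$ for $j>k$, and $\zeta(x)$ is determined.
* If $k\ge J$ and the cell is outside $\mathcal I$, all candidates give the same $b_{J+1}(s)$. Again $\zeta(x)$ is determined.
* If $k\ge J$ and the cell is in $\mathcal I$, the call is *decisive*. Remove from $\mathcal I$ all cells whose indices differ from that of this cell by at most $2J$. Keep the longer remaining block, and answer as in the preceding case.

Finally, set both counters to $k+1$ and give the call the label $k+1$.

A call with label $k+1>1$ is preceded by a call with label $k$ in the same or an adjacent cell. So each decisive call has $J$ predecessors within $J$ cells of it. Decisive calls are more than $2J$ cells apart, hence these groups of predecessors are disjoint. Among $\ell$ calls, at most $\ell/J$ are therefore decisive.

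A decisive call reduces $|\mathcal I|+4J+1$ by a factor of at most $2$. If

$$\ell\le J\log_2\frac S{4J+3},$$

then at least two candidates remain. Both extend to instances consistent with all the answers, and no output is correct for both. The right side has order $\ln^2(1/\varepsilon)$. ∎

In particular, for $l>l_2$ and $n\ge2$ there is an ellipsoid on which no deterministic method with a bounded number of calls per iteration reduces the residual linearly, uniformly over the class. This applies to all the iterative algorithms described in [8], with any choice of their parameters.

It remains to compare the two sequences of thresholds. Suppose that $l_k^*\le l_k$ for some $k\ge3$. Put $l=l_k$ and take $P,G$ from Lemma 3(b), in an orthonormal basis where $P=\operatorname{diag}(p_i)$ with $p_1\le\dots\le p_k$.

The inequality $\|v\|\le l\|\Sigma^\top v\|$ holds on a hyperplane. Substituting $v=(I-GP)w$, we obtain a hyperplane $W$ on which $\|w-GPw\|\le l\|(I-P)w\|$. For $w\in W$ and $0\le t\le1$,

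$$\begin{aligned}\|GPw-tw\|^2&=(1-t)\|GPw\|^2+t\|w-GPw\|^2-t(1-t)\|w\|^2\\&\le\sum_i\varphi(p_i,t)\langle w,e_i\rangle^2.\end{aligned} \tag{4.8}$$

Thus $W$ contains no coordinate vector. Since $W$ meets every coordinate plane nontrivially, (4.8) also shows that the $k$ intervals $(a(p_i),b(p_i))$ are disjoint. By (4.2) and $\psi(1)=k$, they are the intervals $(t_{i-1},t_i)$, where $t_i=\psi^{-1}(i)$.

For $j=1,2$, choose a nonzero $y_j\in W\cap\operatorname{span}(e_j,e_{j+1})$. Then (4.8) gives $GPy_j=t_jy_j$. The symmetry of $G$ implies

$$t_1\langle y_1,Py_2\rangle=t_2\langle y_1,Py_2\rangle.$$

But $t_1\ne t_2$, and $\langle y_1,Py_2\rangle=p_2\langle y_1,e_2\rangle\langle y_2,e_2\rangle\ne0$. This contradiction shows that $l_k<l_k^*$.

The thresholds with index $3$ can be written explicitly. Suppose that $\sqrt{1-l^2}=1-l_2$. Evaluating at $t=0,1$, we see that $\varphi(1-l_2,\cdot)$ has roots $1-l^2<q^2$. Applying (4.2) at $p=0,\ 1-l_2,\ 1$ gives $\nu(l)=3$. The value of $l_3^*$ follows from (2.3). Finally, for $n=3$ we have $d=1$ when $N=2$, and $d=2$ for all $N\ge3$. Together with Theorems 3 and 4, this establishes our last result.

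**Theorem 5.** *We have $l_2^*=l_2$ and $l_N<l_N^*$ for all $N\ge3$. Moreover,*

$$l_3=\sqrt{l_2(2-l_2)},\qquad l_3^*=\frac{2\sqrt{l_2}}{1+l_2}.$$

*If $n=3$ and $l_3<l<l_3^*$, then $\mathcal N^*(\varepsilon)=O(\ln^2(1/\varepsilon))$ for every smooth body, whereas $\mathcal N(\varepsilon)=\Theta(1/\varepsilon)$ for some ellipsoid.*

## CONCLUSION

The range of $l$ in which the iterative method of [8] converges linearly can be enlarged threefold, to $l<l_2$. For $l>l_2$ and $n\ge2$, no deterministic method retains a uniform linear rate for every $C_0$. Between consecutive thresholds, Algorithm 3.1 has the optimal worst-case order for smooth bodies. Condition (1.2) gives the same first threshold as a potential, but every later threshold is strictly smaller.

We have not determined the complexity at the thresholds where $d$ changes. The upper bounds use the $C^2$ boundary of $C_0$ and, for $\mathcal A^*$, the regularity of the Hessian. The exact orders without these assumptions remain open.
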